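# SCAN at High Order: Exact Minimax Rates for Functional ANOVA Models with Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Kim, and Kim proved that the neural functional ANOVA model SCAN estimates a sum of $\rho$-Hölder components of order $d$, $\rho\le1$, with risk $O((\log n)^3n^{-2\rho/(2\rho+d)})$ when $d$ and the number of features $p$ are fixed. We remove the logarithmic factor and allow the order, the number of features, and the dependence among features to grow together. Suppose that every $d$ features have density at most $e^\lambda$ relative to a regular product measure. For a bounded number of components, sub-Gaussian noise, and $d\le\log n$, we show that the minimax risk is of order
$$
\min\Big\{1,\ \Big(\frac{\min\{1+\lambda,d\}^2}{d}\Big)^{\rho}n^{-\frac{2\rho}{2\rho+d}}+\frac{d\log(ep/d)}{n}\Big\},
$$
with constants free of $n,p,d$, and $\lambda\in[0,\infty]$. A SCAN estimator attains this rate without knowing $\rho,d,\lambda$, or the feature sets. We also obtain the exact rate at every order when $\lambda=O(1)$ or $\lambda\gtrsim\sqrt{\log n}$, and at every order and every $\rho>0$ when the design is unrestricted.

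**Index Terms:** Dependent features, functional ANOVA models, high-order interactions, minimax optimality, neural networks.

## I. Introduction

High-order interactions are difficult to estimate, and dependence among the features can make them more difficult. The classical rate $n^{-2\rho/(2\rho+d)}$ for functional ANOVA models ([2]) describes this only partly. Once $d$ is comparable to $\log n$, that expression stays bounded away from zero, and the factor in front of it decides whether estimation is possible.

SCAN ([1]) is a neural functional ANOVA model designed for high-order components. Its main guarantee, Theorem IV.3 of [1], bounds the risk of clipped least squares by $C(\log n)^3n^{-2\rho/(2\rho+d)}$. That theorem, however, requires $\rho\le1$, tuning based on $\rho$ and $d$, and fixed $p$ and $d$. The constant obtained from its proof is exponential in $d$.

This paper determines the factor in front of the classical rate and shows that SCAN attains it. The factor ranges from $d^{-\rho}$ for independent features to $d^\rho$ for unrestricted ones. It is of order one when the density bound is $e^{\Theta(\sqrt d)}$. Table I compares the available results.

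**Table I. Comparison of risk bounds.**

| Result | Order $d$ | Design | Logarithmic loss |
|---|---|---|---|
| Yang and Tokdar ([3]) | Bounded | Fixed density bound | None (nonadaptive) |
| Dalalyan et al. ([4]) | Growing | White noise model | None |
| Bhattacharya et al. ([5]) | Fixed | Fixed density bound | Yes |
| Bizeul and Klartag ([6]) | $d=p$, $\log n\lesssim\sqrt d\log d$ | Gaussian or uniform, among others | None |
| SCAN ([1]) | Fixed | Arbitrary | $(\log n)^3$ |
| This paper | Growing | Any density bound, or none | None outside the range in Remark IV.5 |

Our contributions are the following.

- We prove an approximation theorem for SCAN with explicit dependence on the order and the design.
- We construct an adaptive SCAN estimator without logarithmic loss and prove matching lower bounds. To our knowledge, the joint dependence on $d$ and $\lambda$ was not previously known for any estimator, even for one component with a known feature set.
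- Under the assumptions of [1], we improve the bound for the least squares estimator itself. For polynomially many features, it incurs no logarithmic loss once $d\ge\log\log n$.

## II. Background and Preliminaries

### A. Notations

We observe $n\ge3$ independent copies of $(\mathbf X,Y)$, where
$$
Y=f_0(\mathbf X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X)=0,
$$
and $\mathbf X$ has distribution $\mu$ on $[0,1]^p$. For $S\subseteq[p]$, the distribution of $\mathbf X_S$ is $\mu_S$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{2,\mu}$ for the $L_2(\mu)$ norm, and $\mathcal T_\beta$ for clipping to $[-\beta,\beta]$.

For $\rho>0$ and $m=\lceil\rho\rceil-1$, let
$$
\|g\|_{C^\rho}:=\max\Big\{\max_{0\le l\le m}\sup_{\mathbf x}\|D^lg(\mathbf x)\|,\ \sup_{\mathbf x\ne\mathbf y}\frac{\|D^mg(\mathbf x)-D^mg(\mathbf y)\|}{|\mathbf x-\mathbf y|^{\rho-m}}\Big\},
$$
where derivatives carry the Euclidean operator norm. For $\rho\le1$, a bound on this norm is the condition used in [1].

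### B. Functional ANOVA Model

Fix $s\in\mathbb N$ and $L>0$. For $1\le d\le p$, let
$$
\mathcal H:=\Big\{\sum_{i=1}^sg_i(\mathbf x_{S_i}):\ |S_i|=d,\ \|g_i\|_{C^\rho}\le L\Big\}.
$$
Lower-order components are included by enlarging their feature sets.

Fix $c_\nu\ge1$. For $0\le\lambda<\infty$, let $\mathcal Q(\lambda)$ consist of the designs $\mu$ such that
$$
\mu_S\le e^\lambda\bigotimes_{j\in S}\nu_j\qquad\text{whenever }|S|=d,
$$
for some probability measures $\nu_j$ on $[0,1]$ with densities in $[1/c_\nu,c_\nu]$. Let $\mathcal Q(\infty)$ contain all designs.

For example, conditioning independent uniform features on an event of probability $e^{-\lambda}$ gives a design in $\mathcal Q(\lambda)$. A Markov chain with uniform marginals and transition density at most $e^\eta$ belongs to $\mathcal Q(\eta d)$. Thus $\lambda$ naturally grows with the order.

The results in [3], [4], [5] allow the number of components to grow, whereas we keep it fixed. The constants in [3], [5] depend on the order and on the density bound. Those in [4] are free of the order, but concern Sobolev ellipsoids in white noise. Recently, [7] removed the logarithmic loss for ReLU networks in fixed dimension, and [8] studied additive models under density bounds that do not grow with the dimension.

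The closest work in growing dimension is [6], which obtains the rate $\log d/\log n$ for Lipschitz regression on the uniform cube when $d^5\le n\le e^{c\sqrt d\log d}$. The two extreme cases of our rate also have counterparts in approximation theory. The factor $d^{\rho/2}$ appears in noiseless uniform recovery ([9]). The effective order $k$ defined below appears in Sobolev approximation numbers ([10]) and has an analogue on the Boolean cube ([11]). These works do not describe the transition in $\lambda$.

## III. SCAN with Validated Basis Functions

### A. Architecture

Let $\sigma(z)=1/(1+e^{-z})$ and fix a temperature $\mathbb T>0$. The truncated SCAN functions of [1] are
$$
f=\sum_{t=1}^Tw_t\mathcal M_t,\qquad \mathcal M_t(\mathbf x)=\sigma\Big(\sum_{j\in S_t}\alpha_{j,t}\mathcal B_{j,t}(x_j)\Big),
$$
where $\alpha_t=\mathrm{softmax}(\boldsymbol\Theta_t/\mathbb T)$, $S_t=\{j:\alpha_{j,t}>\epsilon_\alpha\}$, and
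$$
\mathcal B_{j,t}(x)=\beta_{j,t,1}+(\beta_{j,t,2}-\beta_{j,t,1})\,\sigma\Big(\frac{x-b_{j,t}}{\gamma_{j,t}}\Big).
$$
The class $\mathcal F(T,B,\epsilon_\alpha)$ requires all parameters to be at most $B$ in absolute value and $\gamma_{j,t}\ge1/B$.

Fix an integer $\bar\rho\ge1$, which is an upper bound on the smoothness. Let $\kappa_0=\kappa_0(\bar\rho)$ be the exponent in Theorem IV.2 and fix $\kappa\ge\kappa_0+1$. We use
$$
B_n=n^\kappa+\mathbb T\log(np),\qquad \frac1n\le\epsilon_\alpha\le\frac{1-1/n}{\min\{d,\log n\}}.\tag{1}
$$
For fixed $d$ and large $n$, this allows every threshold considered in [1]. The choice $\epsilon_\alpha=1/(2\log n)$ works for all $d$.

### B. Selection of the Basis Functions

Theorem IV.2 provides $T$ deterministic basis functions for each feature set. A *candidate* $\mathsf m$ consists of integers $1\le s'\le n$, $1\le d'\le p$, $3\le T\le n$, and a list of $s'$ sets of size $d'$. It uses the corresponding $s'T$ basis functions, with $\epsilon_\alpha=1/(2\log n)$. Define
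$$
\mathrm{pen}(\mathsf m):=s'+d'+T+s'\log\binom p{d'},\qquad\text{so that}\quad\sum_{\mathsf m}e^{-\mathrm{pen}(\mathsf m)}\le1.
$$

**Algorithm 1: Validated SCAN.** The inputs are the data, a clipping level $\beta$, and a noise bound $\sigma_\varepsilon^2$.

1. If $\sum_iY_i^2>n^2$, return zero. Otherwise split the data into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
2. For each candidate, choose the output weights to minimize the residual sum of squares on the first part plus $n^{-2\kappa_0}|\mathbf w|^2$. Clip the fit at $\beta$.
3. Return the fit $\tilde f_n$ that minimizes the residual sum of squares on the second part plus $4(\sigma_\varepsilon^2+\beta^2)\mathrm{pen}(\mathsf m)$.

Comparison with $\mathbf w=\mathbf 0$ shows that the fitted weights are at most $n^{\kappa_0+1}$. Hence $\tilde f_n$ is a clipped SCAN function with parameter bound $B_n$.

## IV. Theoretical Properties of SCAN

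**Assumption IV.1.** We have $f_0\in\mathcal H$ and $\mu\in\mathcal Q(\lambda)$. Either $0<\rho\le1$ and $\lambda\in[0,\infty]$, or $1<\rho\le\bar\rho$ and $\lambda=\infty$.

Constants $c,C>0$ may depend on $\rho,\bar\rho,s,L,c_\nu,\mathbb T,\kappa$, and the noise and clipping constants. **They never depend on $n,p,d$, or $\lambda$.** For $x\ge3$, define
$$
q:=\min\{1+\lambda,d\},\qquad u(x):=\log\max\Big\{e,\frac{ed}{\log x}\Big\},\qquad k(x):=\max\Big\{1,\min\Big\{d,\frac{\log x}{u(x)}\Big\}\Big\}.
$$
If $d\le\log x$, then $u(x)=1$ and $k(x)=d$. The two terms of our rate are
$$
r(x):=\min\Big\{1,\Big(\frac{q^2}{k(x)}\Big)^\rho x^{-\frac{2\rho}{2\rho+d}}\Big\},\qquad e_n:=\min\Big\{1,\frac{d\log(ep/d)}n\Big\}.
$$

### A. Universal Approximation

**Theorem IV.2 (Approximation at every order).** There is $\kappa_0=\kappa_0(\bar\rho)$ with the following property. Let $|S|=d$ and $3\le T\le n$, and assume (1). There are SCAN basis functions $\mathcal M_1,\dots,\mathcal M_T$ with parameter bound $B_n$, $S_t\subseteq S$, and $|S_t|\le\min\{d,\log n\}$, for which the following holds.

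For every $(\rho,\lambda,\mu)$ in Assumption IV.1 and every $g(\mathbf x_S)$ with $\|g\|_{C^\rho}\le1$, there is $\mathbf w$ with $\|\mathbf w\|_1\le n^{\kappa_0}$ such that
$$
\Big\|g-\sum_tw_t\mathcal M_t\Big\|_{2,\mu}^2\le C\min\Big\{1,\Big(\frac{q^2}{k(T)}\Big)^\rho T^{-2\rho/d}\Big\}.\tag{2}
$$
For $\lambda=\infty$, the bound holds in the sup norm.

For $d\le\log T$, the sup-norm error is $Cd^{\rho/2}T^{-\rho/d}$. This removes the factor $4^d$, the remainder term, and the restriction $\rho\le1$ from Theorem IV.1 of [1]. For $\rho\le1$, a density bound reduces the $L_2(\mu)$ error by the further factor $(q/d)^\rho$.

### B. Minimax Optimality

**Theorem IV.3 (Adaptive convergence rate).** Suppose that Assumption IV.1 holds, $\beta\ge sL$, and
$$
\mathbb E(e^{\theta\varepsilon}\mid\mathbf X)\le e^{\theta^2\sigma_\varepsilon^2/2}\qquad\text{for all }\theta\in\mathbb R.\tag{3}
$$
Then
$$
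\mathbb E\|\tilde f_n-f_0\|_{2,\mu}^2\le C\{r(n)+e_n\}.
$$

**Theorem IV.4 (Lower bound).** Let $(\rho,\lambda)$ be as in Assumption IV.1, and let $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ be independent of $\mathbf X$. Then
$$
\inf_{\hat f}\sup_{f_0\in\mathcal H,\ \mu\in\mathcal Q(\lambda)}\mathbb E\|\hat f-f_0\|_{2,\mu}^2\ge c\{\underline r(n)+e_n\},
$$
where the infimum is over all estimators and
$$
\underline r(n):=\min\Big\{1,\Big(\frac{q^2}{k(n)\min\{q,u(n)\}}\Big)^\rho n^{-\frac{2\rho}{2\rho+d}}\Big\}.
$$

Theorems IV.3 and IV.4 show that the minimax risk is of exact order $r(n)+e_n$, and that SCAN attains it, in each of the following cases.

- **$d=O(\log n)$, for every $\lambda$.** Here $u(n)$ is bounded.
- **$\lambda=O(1)$, for every $d$.** Here $q$ is bounded.
- **$\lambda\gtrsim\sqrt{\log n}$, for every $d$.** Here both bounds are of order one when $d>\log n$. This case includes unrestricted designs and all $\rho\le\bar\rho$.

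For fixed $p$ and $d$, the rate is $n^{-2\rho/(2\rho+d)}$. For $d=\lfloor\log n\rfloor$ and $\rho\le1$, uniformly consistent estimation is possible if and only if $\lambda=o(\sqrt{\log n})$ and $e_n\to0$.

**Remark IV.5 (The remaining range).** If $d\gg\log n$ and $1\ll\lambda\ll\sqrt{\log n}$, our bounds can differ by the factor $\min\{q,u(n)\}^\rho$. We do not determine the exact rate there.

### C. The Least Squares Estimator

Condition (3) follows from the moment assumption of [1] when the noise is independent of $\mathbf X$, but it is stronger in general. The next theorem keeps both the moment assumption and the estimator of [1], and changes only the tuning. Define
$$
T(x):=\max\big\{3,\lceil x^{d/(2\rho+d)}/k(x)\rceil\big\},\qquad n_*:=\frac{\epsilon_\alpha n}{(\log n)^2\log(np)}.
$$

**Theorem IV.6 (Least squares).** Suppose that Assumption IV.1 and (1) hold, $\mathbb E\exp(c_0Y^2)\le c_0'$ for some $c_0>0$, and $n_*\ge3$. Let $\hat f_n^{\rm raw}$ minimize the mean squared residual over $\mathcal F(sT(n_*),B_n,\epsilon_\alpha)$, up to $1/n$. Let $\hat f_n=\mathcal T_{\beta_n}\hat f_n^{\rm raw}$ with $\beta_n=c_1\log n$. Then
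$$
\mathbb E\|\hat f_n-f_0\|_{2,\mu}^2\le Cr(n_*).
$$
If $\log(n/n_*)\le\min\{ad,\frac12\log n\}$, then $r(n_*)\le(4e^{2a})^\rho r(n)$.

For fixed $p,d$, and $\epsilon_\alpha$, the factor $(\log n)^3$ of [1] becomes $(\log n)^{6\rho/(2\rho+d)}$. If $p$ is polynomial in $n$, $\epsilon_\alpha=1/(2\log n)$, and $d\ge\log\log n$, the bound is $Cr(n)$ for large $n$. The tuning does not involve $\lambda$.

## V. Conclusion

We determined how interaction order and feature dependence jointly affect the minimax risk, outside the range in Remark IV.5, and showed that SCAN attains this risk adaptively. The guarantees are statistical, since Algorithm 1 enumerates candidates and Theorem IV.6 assumes global optimization. Closing the remaining gap and obtaining these rates by gradient-based training are left for future work.

---

# Supplementary Material

## S.A Proofs

### S.A.1 Additional Notation

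The *weight* of a linear combination is the $\ell_1$ norm of its coefficients. Exponents written with $O(\cdot)$ have constants depending only on $\bar\rho$. We set $A:=3\bar\rho+3$. A Euclidean ball is denoted by $\mathbb B(\mathbf z,R)$. In $\mathbb R^d$, its volume is at most $(R\sqrt{2\pi e/d})^d$.

### S.A.2 A Dictionary of Exponential Units

For large $H$, $e^H\sigma(z-H)$ is close to $e^z$. One SCAN basis function can therefore approximate a product of univariate exponentials. We first construct the factors. The use of Poisson summation at bandwidth $(\log M)/M$ also appears in [12].

**Lemma S.1.** For every integer $M\ge2$, there is a set $\mathcal V_M$ of at most $CM$ functions
$$
\exp\{a\,\sigma((x-z)/\gamma)\},\qquad 0\le a\le1,\quad |z|\le C,\quad 1/M\le\gamma\le C,
$$
with the following property. For every $|\omega|\le M$, some complex linear combination of weight $M^{O(1)}$ is uniformly within $M^{-A}$ of $e^{\mathrm i\omega x}$ on $[0,1]$. Here $C$ depends only on $\bar\rho$.

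**Proof.** The Fourier transform of $\sigma'$ is $\Xi(\xi)=\pi\xi/\sinh(\pi\xi)$, and
$$
e^{-\pi|\xi|}\le\Xi(\xi)\le2e^{-\pi|\xi|/2}.
$$
Let $\zeta=(A+2)\log M\ge1$ and $\gamma=\zeta/M$. Poisson summation gives
$$
\frac1\zeta\sum_{l\in\mathbb Z}e^{\mathrm i\omega l/M}\sigma'\Big(\frac{x-l/M}\gamma\Big)=\sum_{v\in\mathbb Z}\Xi\big(\gamma(\omega+2\pi vM)\big)e^{\mathrm i(\omega+2\pi vM)x}.
$$
For $v\ne0$, the argument of $\Xi$ is at least $5\zeta|v|$ in absolute value. These terms contribute at most $5e^{-5\pi\zeta/2}$.

On the left, retain only $-8\zeta^2\le l\le M+8\zeta^2$. Since $\sigma'(z)\le e^{-|z|}$, the omitted terms contribute at most $4e^{-8\zeta}$. Dividing by $\Xi(\gamma\omega)\ge e^{-\pi\zeta}$ gives an approximation of $e^{\mathrm i\omega x}$ with error at most $9e^{-4\zeta}$.

Integrate from $0$ to $x$, multiply by $\mathrm i\omega$, and add one. The result is a combination of the constant and at most $CM$ fixed sigmoids. Its weight is $M^{O(1)}$ and its error is at most $9Me^{-4\zeta}\le M^{-A}/2$.

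Finally, $|(e^{a\sigma}-1)/a-\sigma|\le a$ for $0<a\le1$. Replace each sigmoid accordingly, taking $a$ to be a sufficiently large negative power of $M$. ∎

For real targets we take real parts of the coefficients. Let $\mathcal U_0=\{1\}$ and $\mathcal U_i=\mathcal U_{i-1}\cup\mathcal V_{2^i}$. Then $|\mathcal U_i|\le C_02^i$ for some $C_0=C_0(\bar\rho)\ge e^2$.

We combine these sets on a sparse grid ([13]). For integers $\ell\ge0$ and $0\le K\le d$, let
$$
\mathcal W(\ell,K):=\bigcup_{\mathbf a\in\mathbb N_0^d,\ \|\mathbf a\|_1\le K}\Big\{\prod_{j=1}^d\phi_j(x_j):\ \phi_j\in\mathcal U_{\ell+a_j}\Big\}.
$$
Each product has at most $o$ nonconstant factors, where $o=d$ if $\ell\ge1$ and $o=K$ if $\ell=0$. Moreover,
$$
|\mathcal W(\ell,K)|\le N:=\binom{d+K}K2^{\ell d+K}C_0^o,\qquad e^{2o}\le N.\tag{S1}
$$

### S.A.3 Approximation in the Sup Norm

**Lemma S.2.** Let $M=2^\ell\ge2$, $d\le M^2$, $\rho\le\bar\rho$, and $\|g\|_{C^\rho}\le1$. Some combination of $\mathcal W(\ell,0)$ of weight $M^{O(d)}$ is uniformly within $C(\sqrt d/M)^\rho$ of $g$.

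**Proof.** We first average Taylor polynomials and then approximate the resulting factors.

**Step 1: Local Taylor polynomials.** Fix a nonnegative Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]$. Poisson summation gives $\sum_{i\in\mathbb Z}\varphi(Mx-i)=1$. Let $z_i$ be the point of $[0,1]$ nearest to $i/M$. With $m=\lceil\rho\rceil-1$, put
$$
\pi_{i,l}(x):=\varphi(Mx-i)(x-z_i)^l,\qquad Qg(\mathbf x):=\sum_{\mathbf i\in\mathbb Z^d}\sum_{\|\mathbf l\|_1\le m}\frac{\partial^{\mathbf l}g(\mathbf z_{\mathbf i})}{\mathbf l!}\prod_j\pi_{i_j,l_j}(x_j).
$$
For fixed $\mathbf x$, draw $\mathbf Z=\mathbf z_{\mathbf i}$ with probability $\prod_j\varphi(Mx_j-i_j)$. Each coordinate satisfies $\mathbb E|Z_j-x_j|^{2\bar\rho}\le CM^{-2\bar\rho}$. Taylor's theorem and Minkowski's inequality yield
$$
|Qg(\mathbf x)-g(\mathbf x)|\le\mathbb E|\mathbf Z-\mathbf x|^\rho\le C(\sqrt d/M)^\rho.
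$$

**Step 2: Replacing the factors.** Let $-M\le i\le2M$. Since $x-z_i=(Mx-i)/M+(i/M-z_i)$ and $|i/M-z_i|\le1$, the function $\pi_{i,l}$ is an integral of $e^{\mathrm i\omega x}$ over $|\omega|\le M$ against a measure of bounded total variation. Lemma S.1 gives an approximation $\tilde\pi_{i,l}$ with error $CM^{-A}$ and weight $M^{O(1)}$.

Set $\tilde\pi_{i,l}=0$ for all other $i$. By the rapid decay of $\varphi$, uniformly on $[0,1]$,
$$
\sum_i|\pi_{i,l}|\le1,\qquad\sum_i|\pi_{i,l}-\tilde\pi_{i,l}|\le CM^{1-A}.
$$
Since $d\le M^2$, replacing every factor changes $Qg$ by at most
$$
(d+1)^m\{(1+CM^{1-A})^d-1\}\le CM^{2\bar\rho+3-A}=CM^{-\bar\rho}.
$$
The resulting combination has weight $M^{O(d)}$. ∎

### S.A.4 Approximation under a Density Bound

A direct change of measure would multiply the squared error by $e^\lambda$. The following lemma reduces this cost to $(1+\lambda)^{2\rho}$.

**Lemma S.3.** Let $\rho\le1$ and $\|g\|_{C^\rho}\le1$. Let $\mu\le e^\lambda\bigotimes_{j=1}^d\nu_j$, with $\nu_j$ as in Section II, and suppose that $1+\lambda\le K\le d$. Some combination $\tilde g$ of $\mathcal W(\ell,K)$ of weight $N^{O(1)}$ satisfies
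$$
\|g-\tilde g\|_{2,\mu}\le C\tau^\rho,\qquad\tau:=\frac{(1+\lambda)2^{-\ell}}{\sqrt K}.
$$

**Proof.** Step 1 reduces the problem to a Lipschitz function, and Step 2 constructs positive approximation operators. Step 3 shows that smoothing leaves a sub-Gaussian error. Step 4 approximates the smoothed function accurately enough to absorb $e^\lambda$.

**Step 1: Reduction.** Transform each coordinate by the distribution function of $\nu_j$. These maps and their inverses are $c_\nu$-Lipschitz. In the new coordinates, $\mu$ has Lebesgue density at most $e^\lambda$, and $g$ has Hölder constant at most $c_\nu$. We transform the dictionaries in the same way. Unmarked norms and inner products refer to Lebesgue measure in these coordinates.

Let $\Gamma=c_\nu\tau^{\rho-1}$ and
$$
f(\mathbf y):=\inf_{\mathbf y'}\{g(\mathbf y')+\Gamma|\mathbf y-\mathbf y'|\}.
$$
Then $f$ is $\Gamma$-Lipschitz and $|f|\le1$. The inequality $z^\rho\le\tau^\rho+\tau^{\rho-1}z$ gives $\|f-g\|_\infty\le c_\nu\tau^\rho$.

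**Step 2: Positive operators.** Fix one coordinate. Let $P$ be the projection onto constants and let $\bar\phi=\phi-P\phi$. For a large $\kappa_1=\kappa_1(\bar\rho)$, define
$$
G_i:=2^{\kappa_1i}\sum_{\phi\in\mathcal U_i}\bar\phi\,\langle\bar\phi,\cdot\rangle,\qquad R_i:=(I+G_i)^{-1}-P.
$$
The operators $G_i$ increase and annihilate constants, so $0\le R_{i+1}\le R_i\le I$. The ridge identity is
$$
\langle h,R_ih\rangle=\min_{c_\ast,\mathbf c}\Big\{\Big\|h-c_\ast-\sum_{\phi\in\mathcal U_i}c_\phi\phi\Big\|^2+2^{-\kappa_1i}|\mathbf c|^2\Big\}.
$$
For $h\in H^1[0,1]$, expand $h$ in a cosine series in the original coordinate. The frequencies above $2^i$ contribute squared norm at most $C4^{-i}\|h'\|^2$. The nonconstant coefficients have absolute sum at most $C\|h'\|$. Applying Lemma S.1 to the nonzero frequencies up to $2^i$, of which there are none when $i=0$, gives
$$
\langle h,R_ih\rangle\le C4^{-i}\|h'\|^2.\tag{S2}
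$$
In particular, $R_i\to0$ strongly.

Put $\Delta_0=I-R_\ell$ and $\Delta_a=R_{\ell+a-1}-R_{\ell+a}$ for $a\ge1$. These operators are positive and sum to $I$. Using them in each coordinate, define
$$
\Delta_{\mathbf a}:=\bigotimes_j\Delta^{(j)}_{a_j},\qquad\Pi:=\sum_{\|\mathbf a\|_1\le K}\Delta_{\mathbf a},\qquad 0\le\Pi\le I.
$$
Since $I-R_i=P+G_i(I+G_i)^{-1}$, we can write
$$
I-R_i=\sum_{\phi\in\mathcal U_i}\phi\,\langle\xi_{i,\phi},\cdot\rangle,\qquad\sum_\phi\|\xi_{i,\phi}\|\le2^{O(i)},
$$
where the last sum equals one for $i=0$. Taking tensor products shows that $\Pi h$ is a combination of $\mathcal W(\ell,K)$ of weight at most $N^{O(1)}\|h\|$.

**Step 3: Smoothing.** Extend $f$ evenly and $2$-periodically in each coordinate. This preserves its Lipschitz constant. Let $P_tf(\mathbf y)=\mathbb Ef(\mathbf y+\mathbf W_t)$, where $\mathbf W$ is standard Brownian motion.

We use the forward–backward martingale decomposition of [14]; see also [15]. Let $\mathbf Z$ be stationary Brownian motion on the torus, and first suppose that $f$ is smooth. Apply Itô's formula to $\mathbf Z$ and to its time reversal, and subtract. The drift terms cancel, leaving
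$$
f(\mathbf Z_t)-f(\mathbf Z_0)=\tfrac12(M_t-M_t').
$$
Each of $M$ and $M'$ is a continuous martingale in its own filtration, with quadratic variation at most $\Gamma^2t$. The Cauchy–Schwarz and Jensen inequalities give
$$
\int e^{\theta(P_tf-f)}\le e^{\theta^2\Gamma^2t/2}\qquad(\theta\in\mathbb R).
$$
Mollification extends this bound to Lipschitz $f$. Integrating over a Gaussian $\theta$ gives $\int\exp\{(P_tf-f)^2/(4\Gamma^2t)\}\le\sqrt2$. Jensen's inequality under $\mu$ now yields
$$
\|f-P_tf\|_{2,\mu}^2\le4\Gamma^2t\log(\sqrt2e^\lambda)\le4(1+\lambda)\Gamma^2t.\tag{S3}
$$

**Step 4: Truncation.** Let $\vartheta=(1+\lambda)/K\le1$. In one coordinate, summation by parts, (S2), and $e^\vartheta\le e<4$ give
$$
\sum_ae^{\vartheta a}\langle h,\Delta_ah\rangle=\|h\|^2+(e^\vartheta-1)\sum_ae^{\vartheta a}\langle h,R_{\ell+a}h\rangle\le\|h\|^2+t\|h'\|^2,
$$
where we now fix $t:=C_1\vartheta4^{-\ell}$ with $C_1$ large enough.

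The operator $P_t$ multiplies a cosine of frequency $\omega$ by $e^{-t\omega^2/2}$. Since $(1+t\omega^2)e^{-t\omega^2}\le1$, we obtain $\sum_ae^{\vartheta a}P_t\Delta_aP_t\le I$ in each coordinate. A tensor product of positive contractions is a positive contraction. Hence the nonnegative numbers $b_{\mathbf a}:=\langle P_tf,\Delta_{\mathbf a}P_tf\rangle$ satisfy
$$
\sum_{\mathbf a}e^{\vartheta\|\mathbf a\|_1}b_{\mathbf a}\le\|f\|^2,\qquad\sum_{\mathbf a}b_{\mathbf a}=\|P_tf\|^2\ge\|f\|^2-t\Gamma^2.
$$
Subtracting, and using $(I-\Pi)^2\le I-\Pi$, gives
$$
\|(I-\Pi)P_tf\|_{2,\mu}^2\le e^\lambda\sum_{\|\mathbf a\|_1>K}b_{\mathbf a}\le\frac{e^\lambda t\Gamma^2}{e^{1+\lambda}-1}\le t\Gamma^2.
$$
Take $\tilde g=\Pi P_tf$. Together with (S3), this gives
$$
\|f-\tilde g\|_{2,\mu}\le3\Gamma\sqrt{(1+\lambda)t}\le C\Gamma\tau\le C\tau^\rho.
$$
Step 1 completes the proof. ∎

### S.A.5 Proof of Theorem IV.2

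The choice $\mathbf w=\mathbf 0$ always has error at most one. It therefore suffices to treat the second term of the minimum in (2). Steps 1 and 2 choose a dictionary using only $T$ and $d$. Step 3 realizes it in SCAN.

**Step 1: The case $T^{1/d}\ge16C_0$.** Take $K=d$ and $\ell\ge1$ with
$$
T^{1/d}/(16C_0)<2^\ell\le T^{1/d}/(8C_0).
$$
Then $N\le(8C_02^\ell)^d\le T$ and $k(T)=d$.

If $1+\lambda\le d$, apply Lemma S.3. Otherwise $q=d$, and we apply Lemma S.2 when $d\le4^\ell$. When $d>4^\ell$, the right side of (2) is of order one, so $\mathbf w=\mathbf 0$ suffices.

**Step 2: The case $T^{1/d}<16C_0$.** Write $k=k(T)$. Take $\ell=0$ and $K=\lfloor c_2k\rfloor$, where $c_2=c_2(\bar\rho)\in(0,1)$ is small.

If $K=0$, then $N=1$. Otherwise $k>1$, and the definition of $k$ gives $k\le\log T$ and $k\log(ed/k)\le2\log T$. Thus
$$
\log N\le K\log\frac{4eC_0d}K\le c_2\Big(2+\log\frac{4C_0}{c_2}\Big)\log T\le\log T.
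$$
If $q\le K$, then $q=1+\lambda$ and $K\ge c_2k/2$, so Lemma S.3 gives (2). If $q>K$, then $q^2/k\ge c_2/2$, so $\mathbf w=\mathbf 0$ suffices.

**Step 3: SCAN basis functions.** Each dictionary element has the form $e^{v(\mathbf x)}$, where
$$
v(\mathbf x)=\sum_{j\in J}a_j\sigma\Big(\frac{x_j-z_j}{\gamma_j}\Big)\in[0,o].
$$
For the constant function, use one coordinate with $a_j=0$. By (S1), $1\le|J|\le\min\{d,\log n\}$ and $\gamma_j\ge1/n$.

Set $\theta_{j,t}=0$ on $J$ and $\theta_{j,t}=-B_n$ elsewhere. Since $e^{-B_n/\mathbb T}<1/(np)$,
$$
\alpha_{j,t}>\frac1{|J|+1/n}\ge\frac{1-1/n}{|J|}\quad(j\in J),\qquad\alpha_{j,t}\le\frac1n\quad(j\notin J).
$$
By (1), $S_t=J$. For $j\in J$, choose $b_{j,t}=z_j$, $\gamma_{j,t}=\gamma_j$, and
$$
\beta_{j,t,1}=-\frac H{|J|\alpha_{j,t}},\qquad\beta_{j,t,2}=\beta_{j,t,1}+\frac{a_j}{\alpha_{j,t}}.
$$
Then $\mathcal M_t=\sigma(v-H)$ and $|e^H\mathcal M_t-e^v|\le e^{2v-H}\le ne^{-H}$.

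The combinations in Steps 1 and 2 have weight $n^{O(1)}$. Taking $H$ to be a large multiple of $\log n$ makes the total replacement error at most $n^{-\bar\rho-1}$, which is absorbed in (2). The output weights have $\ell_1$ norm $n^{O(1)}$, and the parameters of the univariate units are $n^{O(1)}$. This fixes $\kappa_0$. Repeat basis functions if fewer than $T$ were used. ∎

### S.A.6 Proof of Theorem IV.3

We use two oracle inequalities. The first follows the leave-one-out argument of [16], and the second is a standard exponential moment bound.

**Lemma S.4.** Assume (3) and $|f_0|\le\beta$. Let $\hat g$ be the ridge fit on $D$ fixed functions and $n_1$ observations, with penalty $\eta|\mathbf w|^2$, $\eta>0$, clipped at $\beta$. For every combination $g_{\mathbf w}$ of these functions,
$$
\mathbb E\|\hat g-f_0\|_{2,\mu}^2\le4\|g_{\mathbf w}-f_0\|_{2,\mu}^2+\frac{4\eta|\mathbf w|^2+(4\sigma_\varepsilon^2+8\beta^2)D}{n_1+1}.
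$$

**Proof.** Add one independent observation. Let $\mathsf H$ be the ridge hat matrix of the enlarged sample and let $\mathbf f=(f_0(\mathbf X_i))_i$. Then $0\le\mathsf H\le I$ and $\operatorname{tr}\mathsf H\le D$. The unclipped leave-one-out error at $\mathbf X_i$ is
$$
\frac{(\mathsf H\mathbf f-\mathbf f)_i+\sum_{j\ne i}\mathsf H_{ij}\varepsilon_j}{1-\mathsf H_{ii}}.
$$
If $\mathsf H_{ii}\le1/2$, its conditional second moment is at most $4(\mathsf H\mathbf f-\mathbf f)_i^2+4\sigma_\varepsilon^2\mathsf H_{ii}$, and clipping cannot increase it. There are at most $2D$ other indices, each with clipped squared error at most $4\beta^2$. Also,
$$
|(I-\mathsf H)\mathbf f|^2\le\mathbf f^\top(I-\mathsf H)\mathbf f\le\sum_i(f_0-g_{\mathbf w})^2(\mathbf X_i)+\eta|\mathbf w|^2.
$$
Sum over $i$ and use exchangeability. ∎

**Lemma S.5.** Assume (3). Let $f_0$ and finitely many fixed functions $g_j$ be bounded by $\beta$, and let $\sum_je^{-\pi_j}\le1$. Put $V=4(\sigma_\varepsilon^2+\beta^2)$ and
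$$
Z_n(g):=\frac1n\sum_i\{(Y_i-g(\mathbf X_i))^2-\varepsilon_i^2\}.
$$
Then
$$
\mathbb E\max_j\Big\{\tfrac14\|g_j-f_0\|_{2,\mu}^2-Z_n(g_j)-\frac{V\pi_j}n\Big\}\le0.
$$

**Proof.** Let $\delta=(g_j-f_0)(\mathbf X)$. Since $\delta^2\le V$, condition (3) gives
$$
\mathbb Ee^{-(\delta^2-2\varepsilon\delta)/V}\le\mathbb Ee^{-\delta^2/(2V)}\le1-\frac{\mathbb E\delta^2}{4V}\le e^{-\mathbb E\delta^2/(4V)}.
$$
Multiply over the observations, sum over $j$ with weights $e^{-\pi_j}$, and apply Jensen's inequality. ∎

**Step 1: Tuning.** The definition of $k$ gives, for $x,y\ge3$,
$$
k(y)\ge\theta^2k(x)\qquad\text{if }\log y\ge\theta\log x,\quad0<\theta\le1.\tag{S4}
$$
Also, $k(x)\le\min\{d,\log x\}$. Under Assumption IV.1, $r(x)\ge x^{-2\rho/(2\rho+d)}/k(x)$.

For large $x$, uniformly in $d$, we have $T(x)\ge x^{1/(4\rho+2)}$. Hence (S4) gives $k(T(x))\ge ck(x)$. Since $k(x)^{1/d}\le2$, it follows that
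$$
\frac{T(x)}x+\min\Big\{1,\Big(\frac{q^2}{k(T(x))}\Big)^\rho T(x)^{-2\rho/d}\Big\}\le Cr(x).\tag{S5}
$$
This also holds for bounded $x\ge3$, where $r(x)\ge c$.

**Step 2: Conclusion.** The risk is always at most $4\beta^2$, so we may assume $n\ge s$. By Markov's inequality, returning zero in the first step of Algorithm 1 adds at most $C/n$ to the risk.

Consider the candidate with the true feature sets and $T=T(n)$. Its penalty is at most $C\{T(n)+d\log(ep/d)\}$. By Theorem IV.2, Lemma S.4, and (S5), its fit has risk at most $Cr(n)$.

Apply Lemma S.5 to the validation data, conditionally on the first part. The selection rule gives
$$
\mathbb E\|\tilde f_n-f_0\|_{2,\mu}^2\le Cr(n)+C\,\frac{T(n)+d\log(ep/d)}n.
$$
Now use (S5) and the bound $4\beta^2$. ∎

### S.A.7 Proof of Theorem IV.4

We use two standard consequences of the testing bounds in Chapter 2 of [18].

**(F)** Suppose that $M\ge2$ regression functions are pairwise $\delta$-separated in $L_2(\mu)$, and that the pairwise Kullback–Leibler divergences of their sample distributions are at most a small absolute multiple of $\log M$. Then the minimax risk is at least $c\delta^2$.

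**(A)** Suppose that the sets $\{g_i\ne0\}$ are disjoint, every $\sum_i\pm g_i$ belongs to $\mathcal H$, and $n\|g_i\|_{2,\mu}^2\le\sigma_\varepsilon^2$. Then the minimax risk is at least $c\sum_i\|g_i\|_{2,\mu}^2$. This is Assouad's argument, since changing one sign has divergence at most two.

Step 1 gives $e_n$. Steps 2 and 3 give $\underline r(n)$ for $d\le\log n$, and Steps 4 and 5 treat larger orders. Unused coordinates are independent and uniform.

**Step 1: Unknown feature sets.** Take the uniform design. Form $d$ disjoint blocks of $\lfloor p/d\rfloor$ coordinates. Consider unit vectors $\mathbf v$ with one nonzero entry, equal to $\pm d^{-1/2}$, in each block. These are words of length $d$ over an alphabet of size $Q=2\lfloor p/d\rfloor$.

A Hamming ball of radius $d/8$ contains at most $2^{0.55d}Q^{d/8}$ words. Greedy selection therefore gives $M\ge Q^{d/4}$ vectors at mutual Euclidean distance at least $1/2$. In particular, $\log M\ge cd\log(ep/d)$.

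Let $W_{\mathbf v}=\langle\mathbf v,\mathbf X-\mathbf 1/2\rangle$ and $f_{\mathbf v}=a\sin W_{\mathbf v}$. The $C^\rho$ norm of $f_{\mathbf v}$ is at most $2a$. Since $\mathbb EW_{\mathbf v}^6\le15/12^3$ and $|\sin z-z|\le|z|^3/6$,
$$
\|f_{\mathbf v}-f_{\mathbf v'}\|_{2,\mu}\ge a\Big(\frac1{2\sqrt{12}}-\frac13\sqrt{\frac{15}{12^3}}\Big)\ge\frac a{10}.
$$
The divergences are at most $2na^2/\sigma_\varepsilon^2$. Taking $a^2=ce_n$ in (F) gives the lower bound $ce_n$. Since $e_n\ge1/n$, we may now assume that $n$ is large.

**Step 2: Separated cells for $\rho\le1$.** We use the random ball partition of [17]. Put
$$
h=\tfrac12n^{-1/(2\rho+d)},\qquad R=\frac{h\sqrt d}{12},\qquad\tau=\frac{Rq}{2d}=\frac{qh}{24\sqrt d}.
$$
Draw $\mathbf z_1,\mathbf z_2,\dots$ independently and uniformly from $[-R,1+R]^d$. Define
$$
E_i:=\big([0,1]^d\cap\mathbb B(\mathbf z_i,R-\tau)\big)\setminus\bigcup_{i'<i}\mathbb B(\mathbf z_{i'},R).
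$$
Distinct cells are at distance at least $\tau$.

A point $\mathbf x$ belongs to a cell exactly when the first center in $\mathbb B(\mathbf x,R)$ lies in $\mathbb B(\mathbf x,R-\tau)$. This has probability $(1-q/(2d))^d>e^{-q}$. Hence some realization has finitely many nonempty cells with total volume at least $e^{-q}$. Keep these cells.

Choose $E\subseteq[0,1]^d$ of volume $e^{1-q}$ whose intersection with the cells has volume at least $e^{-q}$. Let $\mu$ be uniform on $E$. Then
$$
\mu\in\mathcal Q(\lambda),\qquad\sum_i\mu(E_i)\ge e^{-1},\qquad\mu(\mathbb B(\mathbf z_i,R))\le\Big(\frac{e\sqrt{2\pi e}}{12}h\Big)^d\le h^d.
$$
Set
$$
g_i(\mathbf x):=a\big(1-2\operatorname{dist}(\mathbf x,E_i)/\tau\big)_+,\qquad a:=c_3\min\{1,\tau^\rho\}.
$$
The sets $\{g_i\ne0\}$ are disjoint and lie in the balls $\mathbb B(\mathbf z_i,R)$. Every signed sum is bounded by $a$ and is $4a/\tau$-Lipschitz, so it belongs to $\mathcal H$ when $c_3$ is small. Moreover,
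$$
n\|g_i\|_{2,\mu}^2\le c_3^2d^\rho nh^{2\rho+d}\le c_3^2d^\rho2^{-d}\le\sigma_\varepsilon^2
$$
for a small $c_3$ independent of $d$. By (A), the minimax risk is at least
$$
c\min\{1,(q^2/d)^\rho n^{-2\rho/(2\rho+d)}\}.\tag{S6}
$$

**Step 3: The case $\rho>1$.** Here $\lambda=\infty$ and $q=d$. Keep $h$ and let $R=\min\{1,h\sqrt d/9\}$. A maximal $2R$-separated subset $\{\mathbf z_i\}$ of the cube has at least $h^{-d}$ points, by a volume comparison. Let $\mu$ be uniform on these points.

Take $g_i=c_3R^\rho\chi(|\mathbf x-\mathbf z_i|^2/R^2)$, where $\chi$ is smooth, supported in $(-1,1)$, and $\chi(0)=1$. The chain rule gives $\|D^lg_i\|\le Cc_3R^{\rho-l}$ for $l\le\lceil\rho\rceil$, with $C$ independent of $d$. For small $c_3$, all signed sums lie in $\mathcal H$, and $n\|g_i\|_{2,\mu}^2\le\sigma_\varepsilon^2$ as before. Thus (A) again gives (S6).

**Step 4: Reduction for $d>\log n$.** Apply (S6) to functions of $\lfloor\log n\rfloor$ coordinates. This gives the lower bound
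$$
c\min\{1,(q^2/\log n)^\rho\}.\tag{S7}
$$
Write $k=k(n)$ and $u=u(n)$, so that $ku\ge\log n$. The bound (S7) proves the theorem if $\lambda=\infty$, if $u\le q$, or if $d\le C_2\log n$ for a fixed $C_2$.

It remains to prove the bound $c\min\{1,(q/k)^\rho\}$ for $\rho\le1$, finite $\lambda$, and $d>C_2\log n$, where $C_2$ is large.

**Step 5: A random polynomial.** Random polynomials are also used for Lipschitz lower bounds in [6]. Here the polynomial determines the design as well as the regression function.

*(a) A Lipschitz envelope.* Let $J=\lceil20k\rceil\le d$ and $\hat{\mathbf x}=(\mathbf x-\mathbf 1/2)/|\mathbf x-\mathbf 1/2|$. Let $G$ be the centered Gaussian field with covariance $\langle\hat{\mathbf x},\hat{\mathbf y}\rangle^J$. Put
$$
\Omega:=\{\mathbf x\in[0,1]^d:|\mathbf x-\mathbf 1/2|^2\ge d/24\}.
$$
By Hoeffding's inequality, its complement has volume at most $e^{-d/18}$. On $\Omega$,
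$$
\mathbb E(G(\mathbf x)-G(\mathbf y))^2\le J|\hat{\mathbf x}-\hat{\mathbf y}|^2\le25J|\mathbf x-\mathbf y|^2/d.
$$
Fix $\mathbf x\in\Omega$ and $R>0$. By the Sudakov–Fernique comparison with a linear Gaussian field, the supremum of $G(\mathbf x)-G(\mathbf y)$ over $\mathbf y\in\Omega\cap\mathbb B(\mathbf x,R)$ has mean at most $5\sqrt JR$. By the Borell–TIS inequality, it exceeds $15\sqrt JR$ with probability at most $e^{-2d}$. Both inequalities are in Chapter 2 of [19].

Apply this at the radii $2^i/(15n^2\sqrt J)$, $0\le i<d$. The largest exceeds $\sqrt d$. Hence the $30\sqrt J$-Lipschitz function
$$
\tilde G(\mathbf x):=\inf_{\mathbf y\in\Omega}\{G(\mathbf y)+30\sqrt J|\mathbf x-\mathbf y|\}
$$
satisfies
$$
\mathbb P(|\tilde G(\mathbf x)-G(\mathbf x)|>n^{-2})\le e^{-d}\qquad(\mathbf x\in\Omega).\tag{S8}
$$

*(b) The prior.* Let $m=\min\{\lfloor e^\lambda\rfloor,n\}$ and $q'=1+\log m\ge\frac12\min\{q,\log n\}$. Define
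$$
f_0:=a\,\mathcal T_1(\tilde G/\sqrt{q'}),\qquad a:=c_3\min\{1,(q'/J)^{\rho/2}\}.
$$
For small $c_3$, $f_0\in\mathcal H$. Given $G$, generate $\mathbf X$ by drawing $m$ uniform points and keeping the first one at which $|G|$ is largest. Its density is at most $m$, so its distribution belongs to $\mathcal Q(\lambda)$.

*(c) Comparison with independent values.* Generate the training sample and one test point in this way. This uses at most $n^3$ independent uniform points $\mathbf U_i$. By Hoeffding's inequality, with probability $1-O(1/n)$ they all belong to $\Omega$ and
$$
|\langle\hat{\mathbf U}_i,\hat{\mathbf U}_j\rangle|\le10\sqrt{(\log n)/d}\le e^{-u/4}\qquad(i\ne j).
$$
On this event, the off-diagonal covariances of $(G(\mathbf U_i))_i$ are at most $e^{-5ku}\le n^{-5}$ in absolute value. The covariance matrix is therefore within $n^{-2}$ of the identity in Frobenius norm. By Pinsker's inequality, replacing these values by independent standard normal variables costs $O(n^{-2})$ in total variation.

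By (S8), replacing $\tilde G$ by $G$ in the means of the $n$ Gaussian responses costs a further $O(1/n)$. Outside an event of probability $O(1/n)$, it changes the test value by at most $an^{-2}$.

*(d) The risk.* After these replacements, the sign of the test value is uniform. It is independent of the training data, the test point, and its own magnitude. The largest absolute value of $m$ standard normal variables is at least $c_4\sqrt{q'}$ with probability at least $1/2$, for an absolute $c_4\in(0,1)$. Thus every estimator errs by at least $c_4a$ with probability at least $1/4$.

In the original experiment, it errs by at least $(c_4-n^{-2})a$ with probability at least $1/4-O(1/n)$. The Bayes risk is therefore at least $ca^2$. Since $k\le\log n$, this is at least $c\min\{1,(q/k)^\rho\}$. ∎

### S.A.8 Proof of Theorem IV.6

For bounded $n$, the risk is bounded and $r(n_*)\ge c$. We may therefore assume $n\ge L$ and $\beta_n\ge sL$. Write $T_n=sT(n_*)$ and $\mathcal F_n=\mathcal F(T_n,B_n,\epsilon_\alpha)$.

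**Step 1: Covering number.** Each retained feature set has fewer than $1/\epsilon_\alpha$ elements, because the selection weights sum to one. Hence there are at most $(p+1)^{T_n/\epsilon_\alpha}$ choices of these sets.

Fix the sets and regard the retained $\alpha_{j,t}\in[0,1]$ as free parameters. There are at most $6T_n/\epsilon_\alpha$ parameters, and each partial derivative of the output is bounded by $B_n^5$. A parameter grid gives an $n^{-2}$-cover $\mathcal G$ of $\mathcal T_{\beta_n}\mathcal F_n$ in the sup norm. Its elements are bounded by $\beta_n$, and
$$
\log|\mathcal G|\le CT_n\epsilon_\alpha^{-1}\log(np).
$$

**Step 2: Estimation term.** Let
$$
\varepsilon':=\varepsilon\mathbb I(|\varepsilon|\le\beta_n)-\mathbb E\{\varepsilon\mathbb I(|\varepsilon|\le\beta_n)\mid\mathbf X\}.
$$
By Hoeffding's lemma, $\varepsilon'$ satisfies (3) with $\sigma_\varepsilon=\beta_n$. The moment assumption gives
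$$
\mathbb E|\varepsilon-\varepsilon'|+\mathbb E(|Y|-\beta_n)_+^2\le Cn^{-2}.
$$
Apply Lemma S.5 with noise $\varepsilon'$ and $\pi_j=\log|\mathcal G|$. Passing from the cover to $\hat f_n$, and from $\varepsilon'$ to $\varepsilon$, costs at most $C\beta_nn^{-2}$. Therefore
$$
\tfrac14\mathbb E\|\hat f_n-f_0\|_{2,\mu}^2\le\mathbb EZ_n(\hat f_n)+CT_n/n_*.
$$

**Step 3: Conclusion.** For all $y$ and $z$,
$$
(y-\mathcal T_{\beta_n}z)^2\le(y-z)^2+(|y|-\beta_n)_+^2.
$$
The least squares property thus gives
$$
\mathbb EZ_n(\hat f_n)\le\inf_{f\in\mathcal F_n}\|f-f_0\|_{2,\mu}^2+C/n.
$$
Theorem IV.2 and (S5), with $x=n_*$, prove the first claim.

For the second claim, (S4) gives $k(n_*)\ge k(n)/4$, while $(n/n_*)^{2\rho/(2\rho+d)}\le e^{2\rho a}$. ∎
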